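\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\hb}{\hat\beta}
\newcommand{\gl}[1]{\|#1\|_{\Gamma,1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Minimax Limit of Parameter Estimation under a Dual Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dual certificate gives the Lasso and the group Lasso a prediction bound without a global restricted eigenvalue condition. The parameter estimation bound that Zhang and Zhang (2012) derive from it exceeds the usual one by a factor $\sqrt s$, where $s$ is the sparsity, and they suggest that this may be unavoidable. We settle the question. With $q\ge 2s^3$ groups of size $m$, the minimax squared error under the irrepresentable condition is of order
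$(\sigma^2/n)\,[\,sm+s^2(\ln q+\sqrt{m\ln q})\,]$,
while that of the best tuned group Lasso is of order $(\sigma^2/n)\,s^2(m+\ln q)$. For ordinary sparsity, therefore, no estimator improves on their bound. For large groups the bound is tight for the group Lasso, but another estimator gains a factor of up to $s$. We also show that sign recovery under the same condition requires a signal strength of exact order $\sigma s^{1/4}\sqrt{\ln q/n}$, and that it is NP-hard to tell whether the Lasso loses the factor $\sqrt s$ on a given design and sign pattern.
\end{abstract}

\section{Introduction}

We ask how accurately a sparse vector can be estimated when all that is known is that it has a dual certificate. The observation is
\[
y=X\beta+\xi,\qquad \xi\sim N(0,I_n).
\]
The columns of $X$ form $q\ge2$ groups $X_1,\dots,X_q$ of size $m$, with spectral norms $\|X_j\|_\spn\le1$. The vector $\beta=(\beta_1,\dots,\beta_q)$ has at most $s$ nonzero groups, and their index set is $S=\supp(\beta)$. (For columns of length $\sqrt n$ and noise variance $\sigma^2$, multiply all squared errors below by $\sigma^2/n$.) The standard estimator is the group Lasso
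\begin{equation}\label{eq:lasso}
\hb_\lambda\in\arg\min_b\Big[\tfrac12\|y-Xb\|_2^2+\lambda\gl{b}\Big],\qquad \gl{b}=\sum_j\|b_j\|_2,
\end{equation}
which is the Lasso when $m=1$.

Zhang and Zhang \cite[Section 6.1]{ZZ} analyze (\ref{eq:lasso}) under two assumptions: $X_S$ is well conditioned, and the sign pattern of $\beta$ satisfies the irrepresentable condition. For $\lambda\asymp\sqrt{m+\ln q}$ they obtain the usual prediction error $O(\lambda\sqrt s)$, but only
\begin{equation}\label{eq:ZZ}
\|\hb_\lambda-\beta\|_2=O(\lambda s),\qquad \gl{\hb_\lambda-\beta}=O(\lambda s^{3/2}).
\end{equation}
Each bound is $\sqrt s$ times its counterpart under a restricted eigenvalue condition. They suggest that the first one may be unimprovable. They also reduce the excess to $\sqrt{s/k}$ when $X_S$ remains well conditioned after any $k-1$ groups are added and an upper sparse eigenvalue is bounded.

We find the exact order of the worst-case error for every $k\le s$ and every $m$, provided that $q\ge2s^3$. We do so both for (\ref{eq:lasso}) and for the best possible estimator. The two answers agree when $m=O(\ln q)$. They differ for larger groups, because the minimax rate involves the level at which a group can be \emph{detected}, while the group Lasso pays for the level at which it can be \emph{estimated}.

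\section{Related Work}

The irrepresentable condition was introduced for support recovery \cite{ZhaoYu,Bach}, and it was used for prediction bounds in \cite{CP09,ZZ}. It has a stronger version that is required to hold for all sign patterns on $S$. Under that version the Lasso selects no false variable \cite{Wainwright}, and its error is $O(\lambda\sqrt s)$. Under global eigenvalue conditions the minimax squared error is of order $s(m+\ln(eq/s))$ \cite{RWY,YeZhang,LPGT}. To our knowledge the minimax rate under the sign-dependent condition was not known, even for $m=1$.

Extra factors like those in (\ref{eq:ZZ}) are typical of certificate arguments; see \cite[Chapters 4 and 12]{FR}. The closest lower bound is due to Krahmer and St\"oger \cite{KS}. For matrix completion and blind deconvolution with adversarial noise, they exhibit a distant feasible point whose nuclear norm is at most that of the truth. That point need not be the minimizer. Our lower bounds use Gaussian noise, and they apply to the actual minimizer and to arbitrary estimators.

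Other lower bounds for the Lasso concern prediction \cite{FS,DHL,ZWJ,vdG}. Pathak and Ma \cite{PM} compute a worst-case minimax rate over a different class of designs, defined by the smallest singular value of $X$, and show that the Lasso misses it. Checking the standard sufficient conditions for sparse recovery is NP-hard \cite{TP,DF}. Our hardness result concerns the estimation error itself, for one fixed signed support, with a gap of order $\sqrt s$.

Several tools below are borrowed. The rate $s^2\ln q$ is known for the sum of the entries of a sparse vector \cite{CCT}. Collier and Dalalyan \cite{CD} use debiased group norms to estimate the sum of the groups, and their thresholding estimator has essentially the rate of Theorem~\ref{thm:minimax} with $k=1$. In their problem the term $s^2\sqrt m$ can be avoided by another estimator, whereas here it cannot. We also use Maurey's sampling argument as in \cite{Oliveira}, the variance-matched second moment calculation of \cite{RXZ}, and pairwise tests between convex sets as in \cite{GJN}.

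\section{Parameter Estimation under a Dual Certificate}

Let $\sgn(\beta)_j=\beta_j/\|\beta_j\|_2$ for $j\in S$, and $\sgn(\beta)_j=0$ otherwise. Following \cite{ZZ}, define
\[
\gamma_{S,k}=\inf_{|\supp(h)\setminus S|<k}\frac{\|Xh\|_2^2}{\|h\|_2^2},\qquad
\rho^+(k)=\sup_{|\supp(h)|\le k}\frac{\|Xh\|_2^2}{\|h\|_2^2}.
\]
In particular, $\gamma_{S,1}$ is the smallest eigenvalue of $X_S^\top X_S$. Fix $\gamma,\eta\in(0,1)$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\gamma$ and $\eta$.

\begin{definition}[Certified Vectors]
For $1\le k\le s$, the class $\Theta_{s,k}(X)$ consists of the vectors $\beta$ whose support $S$ satisfies $|S|\le s$, $\gamma_{S,k}\ge\gamma$, and
\begin{equation}\label{eq:irrep}
\max_{j\notin S}\|X_j^\top z\|_2\le\eta,\qquad\text{where}\quad z=X_S(X_S^\top X_S)^{-1}\sgn(\beta)_S .
\end{equation}
We call $z$ the certificate of $\beta$.
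\end{definition}

The setting of (\ref{eq:ZZ}) is $k=1$. We measure errors by $\err_2(h)=\|h\|_2^2$ and $\err_1(h)=\gl{h}^2/s$, and we write
\[
\psi^2=\ln q+\sqrt{m\ln q}.
\]
Suprema over $X$ run over all designs with $\|X_j\|_\spn\le1$ and any number of rows. Estimators may depend on $X$.

\begin{theorem}[Minimax Rate]\label{thm:minimax}
If $q\ge2s^3$, then for $i=1,2$,
\[
\sup_X\ \inf_{\hb}\ \sup_{\beta\in\Theta_{s,k}(X)}\E\,\err_i(\hb-\beta)\ \asymp\ sm+\frac{s^2}{k}\,\psi^2 .
\]
\end{theorem}

\begin{theorem}[Group Lasso Rate]\label{thm:lasso}
If $q\ge2s^3$, then for $i=1,2$,
\[
\sup_X\ \inf_{\hat\lambda}\ \sup_{\beta\in\Theta_{s,k}(X)}\E\,\err_i(\hb_{\hat\lambda}-\beta)\ \asymp\ \frac{s^2}{k}\,(m+\ln q),
\]
where the infimum is over all data-dependent tuning parameters $\hat\lambda>0$.
\end{theorem}

Thus both bounds in (\ref{eq:ZZ}), and the refinement $\sqrt{s/k}$, are tight for the group Lasso. They are minimax optimal when $m=O(\ln q)$. For $m\ge\ln q$ the ratio of the two rates is of order $\min(s/k,\sqrt{m/\ln q})$. For example, if $k=1$ and $m\ge s^2\ln q$, one can attain the rate $sm$ of an oracle that knows $S$, while the group Lasso has rate $s^2m$.

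The upper sparse eigenvalue plays no role. The upper bounds do not use it, and the designs in the lower bounds have $\rho^+(k)\le1$. The upper bounds, proved in this section, hold for all $q\ge \max(s,2)$. The lower bounds are proved in Section~\ref{sec:construct}.

We use two standard facts \cite{Vershynin}.
\begin{itemize}
\item[(G1)] With probability at least $1-2e^{-t^2/2}$, an $a\times b$ standard Gaussian matrix $G$ satisfies $\big|\|Gx\|_2-\sqrt a\big|\le\sqrt b+t$ for all unit vectors $x$.
\item[(G2)] If $B$ is symmetric, then with probability at least $1-2e^{-t}$ we have $|\xi^\top B\xi-\mathrm{tr}B|\le C(\|B\|_F\sqrt t+\|B\|_\spn t)$.
\end{itemize}

\subsection{Group Lasso Error Bound}

Both upper bounds rest on the following deterministic proposition.

\begin{proposition}\label{prop:det}
Let $\beta\in\Theta_{s,k}(X)$. For every $h$ and $i=1,2$,
\begin{align}
\gl{\beta+h}-\gl{\beta}&\ge(1-\eta)\gl{h_{S^c}}-\sqrt{s/\gamma}\,\|Xh\|_2,\label{eq:cert}\\
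\err_i(h)&\le C\big(\|Xh\|_2^2+\gl{h_{S^c}}^2/k\big).\label{eq:maurey}
\end{align}
\end{proposition}
\begin{proof}
Put $t=\gl{h_{S^c}}$. The left side of (\ref{eq:cert}) is at least $\ip{\sgn(\beta)}{h}+t\ge\ip{z}{Xh}+(1-\eta)t$. Since $\|z\|_2^2\le s/\gamma$, this proves (\ref{eq:cert}).

Next we show that $\gamma\|h\|_2^2\le2\|Xh\|_2^2+3t^2/k$. We may assume $t>0$. For $k=1$ the claim follows from $\sqrt\gamma\|h_S\|_2\le\|Xh\|_2+t$ and $\|h_{S^c}\|_2\le t$. For $k\ge2$, draw $k-1$ independent indices from $S^c$, choosing $j$ with probability $\|h_j\|_2/t$. Starting from $h_S$, add $t\,\sgn(h)_j/(k-1)$ to group $j$ each time $j$ is drawn, and call the result $\tilde h$. Then $\E\tilde h=h$, so
\[
\gamma\|h\|_2^2\le\gamma\E\|\tilde h\|_2^2\le\E\|X\tilde h\|_2^2\le\|Xh\|_2^2+t^2/(k-1).
\]
This proves (\ref{eq:maurey}) for $i=2$. For $i=1$, use $\gl{h}\le\sqrt s\|h\|_2+t$ and $k\le s$.
\end{proof}

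\begin{proof}{\bf of the upper bound in Theorem~\ref{thm:lasso}.}
Take $\lambda=2(\sqrt m+\sqrt{10\ln q})/(1-\eta)$ and $h=\hb_\lambda-\beta$. Let $P_J$ denote the projection onto the column space of $X_J$. Optimality gives
\[
\tfrac12\|Xh\|_2^2+\lambda(\gl{\beta+h}-\gl\beta)\le\ip{\xi}{Xh}.
\]
With probability at least $1-2q^{-4}$, we have $\|X_j^\top(I-P_S)\xi\|_2\le(1-\eta)\lambda/2$ for all $j$. On this event (\ref{eq:cert}) yields
\[
\|Xh\|_2^2+(1-\eta)\lambda\gl{h_{S^c}}\le2W\|Xh\|_2,\qquad W=\|P_S\xi\|_2+\lambda\sqrt{s/\gamma}.
\]
By (\ref{eq:maurey}), $\err_i(h)\le C(W^2+W^4/(k\lambda^2))$, and this has expectation at most $Cs^2\lambda^2/k$.

Off the event, the same inequalities hold with $P_S$ replaced by $P_{\{1,\dots,q\}}$, for which $\E W^8\le C(q\lambda^2)^4$. By Cauchy--Schwarz this case contributes at most $Cq^2\lambda^2\cdot q^{-2}$.
\end{proof}

\subsection{Debiased Group Norm Estimator}

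Noise inflates the norm of every fitted group, and the group Lasso does not correct for this. The following estimator does.

Let $\mathcal J=\{J:|J|\le s,\ \gamma_{J,1}\ge\gamma\}$. For $J\in\mathcal J$, put $X_J^+=(X_J^\top X_J)^{-1}X_J^\top$ and $\hb^J=X_J^+y$, extended by zero outside $J$. The numbers $v_j^J=\E\|(X_J^+\xi)_j\|_2^2$ are known. Define
\[
\hat R_J=\sum_{j\in J}\big(\|\hb^J_j\|_2^2-v_j^J\big)_+^{1/2},\qquad
\hat J\in\arg\min_{J\in\mathcal J}\Big[\|(I-P_J)y\|_2^2+m|J|+\psi\hat R_J\Big].
\]
The estimator is $\hb^{\hat J}$. It searches over supports, and we do not know whether its rate can be attained in polynomial time.

\medskip
\begin{proof}{\bf of the upper bound in Theorem~\ref{thm:minimax}.}
Write $\beta^J=X_J^+X\beta$, $\zeta^J=X_J^+\xi$ and $r_J=\|(I-P_J)X\beta\|_2$. Set
\[
\alpha_j^J=\ip{\zeta_j^J}{\sgn(\beta^J)_j},\qquad \omega_j^J=\|\zeta^J_j\|_2^2-v_j^J .
\]
For fixed signs $\epsilon_j=\pm1$, the sum $\sum_j\epsilon_j\alpha^J_j$ is centered Gaussian with variance at most $s/\gamma$. The sum $\sum_j\epsilon_j\omega^J_j$ is a centered quadratic form in $\xi$ of rank at most $sm$ and spectral norm at most $1/\gamma$.

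There are at most $(1+2q)^s\le q^{3s}$ pairs $(J,\epsilon)$. Let $x\ge4$, and apply (G2) and the Gaussian tail bound with $t=xs\ln q$. With probability at least $1-C2^{-x}$, every $J\in\mathcal J$ satisfies
\begin{align*}
|\ip{\xi}{(I-P_J)X\beta}|&\le Cr_J\psi\sqrt{xs},&
\big|\|P_J\xi\|_2^2-m|J|\big|&\le Cxs\psi^2,\\
\textstyle\sum_j|\alpha_j^J|&\le C\sqrt x\,s\psi,&
\textstyle\sum_j|\omega_j^J|&\le Cxs\psi^2 .
\end{align*}
For $u\ge0$ we have $|(u^2+2u\alpha+\omega)_+^{1/2}-u|\le2|\alpha|+|\omega|^{1/2}$. Taking $u=\|\beta_j^J\|_2$ and summing over $j$ gives
\[
\big|\hat R_J-\gl{\beta^J}\big|\le C\sqrt x\,s\psi .
\]
Hence the criterion at $J$ differs from $\|\xi\|_2^2+r_J^2+\psi\gl{\beta^J}$ by at most $C(r_J\psi\sqrt{xs}+xs\psi^2)$.

Now compare $\hat J$ with $S\in\mathcal J$, for which $r_S=0$ and $\beta^S=\beta$. With $h=\beta^{\hat J}-\beta$ we have $r_{\hat J}=\|Xh\|_2$. Inequality (\ref{eq:cert}) then gives
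\[
\|Xh\|_2^2+\psi\gl{h_{S^c}}\le Cxs\psi^2 .
\]
By (\ref{eq:maurey}), $\err_i(h)\le Cx^2s^2\psi^2/k$. Finally, $\hb^{\hat J}-\beta=h+\zeta^{\hat J}$, and
\[
\err_i(\zeta^{\hat J})\le\|P_{\hat J}\xi\|_2^2/\gamma\le C(sm+xs\psi^2).
\]
Integrating over $x$ completes the proof.
\end{proof}

\section{Constructing Least Favorable Designs}\label{sec:construct}

For $X=I$ every $s$-sparse vector is certified. When $s\le q/2$, the minimax risk for this design is at least $cs(m+\ln(eq/s))$ in both losses \cite[Section 6]{LPGT}. This supplies the term $sm$. It also proves both lower bounds when $s/k$ is bounded.

From now on we fix a small $\delta>0$ depending on $(\gamma,\eta)$, and we assume $s/k\ge s_0$ for a large $s_0=s_0(\delta)$. In this section the constants in $O(\cdot)$ are absolute.

It suffices to build designs with $\rho^+(k)=1+O(\delta)$, and vectors for which $\gamma_{S,k}\ge1-O(\delta)$ and the left side of (\ref{eq:irrep}) is $O(\delta)$. Indeed, divide $X$ by $\rho^+(k)^{1/2}$ and multiply $\beta$ by the same number. This gives a normalized design and a member of $\Theta_{s,k}(X)$. It preserves the law of $y$, changes errors by a constant factor, and only reparametrizes the group Lasso path.

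\subsection{A Core Design with One Null Direction}

Let $N=2\lfloor s/8\rfloor$ and $K=\lceil k/\delta^2\rceil$. For $s_0$ large we have $K\le\delta^2N$. The \emph{core} consists of disjoint sets of groups $A_0,A_1,U,V$, with $|A_0|=|A_1|=K$ and $|U|=|V|=N$. Split $V$ into equal halves $V_+$ and $V_-$.

For a set $J$ of groups, let $1_J$ be the vector with a one in the first coordinate of each group in $J$, and zeros elsewhere. Define
\[
a_i=\frac{1_{A_i}}{\sqrt K},\qquad g=\frac{1_{V_+}-1_{V_-}}{\sqrt N},\qquad
w=\delta g+\frac{\sqrt K}{N}\,(2\cdot1_U-1_V),\qquad \nu=a_1-a_0-w .
\]
The core design is the square matrix
\[
Z=I-\nu a_1^\top .
\]
It fixes every vector orthogonal to $a_1$. It also satisfies $Za_1=a_0+w$ and $Z\nu=0$.

\begin{proposition}\label{prop:core}
If $\supp(h)$ meets $A_0$ or $A_1$ in at most $k$ groups, then $\|Zh\|_2=(1+O(\delta))\|h\|_2$.
\end{proposition}
\begin{proof}
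Let $\alpha_i=\ip{a_i}{h}$. Then $\|Zh-\alpha_1w\|_2^2=\|h\|_2^2+2\alpha_0\alpha_1$. The hypothesis gives $|\alpha_0\alpha_1|\le\sqrt{k/K}\,\|h\|_2^2\le\delta\|h\|_2^2$. Moreover, $\|w\|_2^2=\delta^2+5K/N\le6\delta^2$.
\end{proof}

Given $b>0$, set $T=bN/\sqrt K$ and $M=2T\sqrt N$, and define
\[
\beta^\circ=Ta_1+b1_U+M1_V,\qquad \mu=Ta_0+(M-b)1_V+\delta Tg .
\]
Then
\begin{equation}\label{eq:two}
Z\beta^\circ=\mu+3b1_U,\qquad Z\mu=\mu,\qquad \ip{g}{\mu-\beta^\circ}=\delta T .
\end{equation}
So one signal has two distant representations, the first using $A_1$ and the second using $A_0$. Which of them is certified depends only on the average sign on $U$. A disturbance of size $b$ in each group of $U$ can change that average, and so hide a parameter change of order $T\asymp bs/\sqrt k$.

\subsection{Lower Bound for All Estimators}

The groups outside the core will be called \emph{decoys}. Among them choose disjoint sets $D_0$ and $D_1$, each made of $N$ blocks of $Q=\lfloor q/(4N)\rfloor$ groups. Let $d=\lceil\delta^{-2}s(m+\ln q)\rceil$, and define
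\[
Xh=\Big(Zh_{\rm core}+\delta\sum_{j\in D_1}F_jh_j,\ \ \sum_{j\ {\rm decoy}}G_jh_j\Big).
\]
Here the $G_j$ are independent $d\times m$ matrices with independent $N(0,1/d)$ entries. The maps $F_j$ take values in the coordinates of $U$, and they are chosen in one of two ways.

\begin{itemize}
\item \emph{Case I: $m\le\ln q$.} Let $F_jx=3\delta x_1\,1_U/N$ and $\tau^2=(\ln q)/24$. These decoys shift the mean on $U$.
\item \emph{Case II: $m>\ln q$.} Let $H$ be the span of coordinates $2,\dots,m$ of the groups in $U$, of dimension $d'=N(m-1)$. Let the $F_j:\R^m\to H$ have independent $N(0,1/d')$ entries, independently of each other and of the $G_j$. Let $\tau^2=\sqrt{m\ln q}/24$. These decoys inflate the variance on $U$.
\end{itemize}
In both cases $\tau\asymp\psi$, and we take $b=\delta^2\tau$.

We define two random vectors, independent of $X$. For $i=0,1$, construct $\theta^{(i)}$ by choosing one group uniformly and independently from each block of $D_i$. Each chosen group receives the coefficient $-\tau e_1$ in Case I, and an independent uniform element of $\{\pm\tau/\sqrt m\}^m$ in Case II. Put
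\[
\beta^{(1)}=\beta^\circ+\theta^{(1)},\qquad \beta^{(0)}=\mu+\zeta+\theta^{(0)} .
\]
Here $\zeta=0$ in Case I. In Case II, $\zeta=3b1_U+\omega$ with an independent $\omega\sim N(0,\delta^2\tau^2I_H/(m-1))$. Each $\beta^{(i)}$ has at most $K+3N\le s$ nonzero groups.

The lower bound follows from the next two propositions.

\begin{proposition}\label{prop:certified}
For $i=0,1$, the following hold with probability at least $0.99$ over $(X,\beta^{(i)})$: we have $\rho^+(k)=1+O(\delta)$, and $\beta^{(i)}$ satisfies $\gamma_{S,k}\ge1-O(\delta)$ and (\ref{eq:irrep}) with $O(\delta)$ in place of $\eta$.
\end{proposition}
\begin{proof}
Apply (G1) with $t=3\sqrt{s\ln q}$ and take a union bound over sets of $2s$ decoys. With probability tending to one as $s_0\to\infty$, every $h$ supported on at most $2s$ decoys satisfies
\[
\Big\|\sum G_jh_j\Big\|_2=(1+O(\delta))\|h\|_2,\qquad \Big\|\sum F_jh_j\Big\|_2=O(\|h\|_2).
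\]
In Case I the second bound is just Cauchy--Schwarz. Together with Proposition~\ref{prop:core}, these bounds prove the two eigenvalue claims. They also give $\|z\|_2\le2\sqrt s$ for the certificate $z$ of $\beta^{(i)}$. Write $v=X^\top z$, and let $z'$ be the core component of $z$.

\emph{Inactive decoys.} The certificate depends only on $\beta^{(i)}$ and the active columns. It is therefore independent of $(F_j,G_j)$ for an inactive decoy $j$. With probability at least $1-O(q^{-3})$, all such decoys satisfy
\[
\|v_j\|_2\le\|z\|_2\,(\sqrt m+3\sqrt{\ln q})\big(d^{-1/2}+\delta d'^{\,-1/2}\big)=O(\delta)
\]
in Case II. In Case I the term coming from $F_j$ is at most $3\delta^2\|z\|_2/\sqrt N=O(\delta)$, so the same conclusion holds.

\emph{Inactive core groups for $\beta^{(1)}$.} These are the groups of $A_0$. On $A_0$, every active column is a multiple of $a_0$. Hence $v_{A_0}=z'_{A_0}$ is a multiple of $a_0$. Since $v$ equals $1_{A_1\cup U\cup V}$ on the active core groups, we have $\ip{v}{a_1}=\ip{v}{w}=\sqrt K$. But $X\nu=0$ implies $\ip v\nu=0$. So $\ip{v}{a_0}=0$, and $v_{A_0}=0$.

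\emph{Inactive core groups for $\beta^{(0)}$.} The active core columns are coordinate vectors, and they are orthogonal to the active decoys. Hence $z'=\sgn(\mu+\zeta)$, and the core part of $v$ is $z'-\ip{\nu}{z'}a_1$. Put $\bar\sigma=\ip{1_U}{z'}/N$. The sign of $\mu$ on $V$ is $1_V$, so $\ip{w}{z'}=\sqrt K(2\bar\sigma-1)$. It follows that
\[
v_{A_1}=2\bar\sigma\,1_{A_1}.
\]
In Case I we have $\bar\sigma=0$ and $v_U=0$. In Case II the set $U$ is active and $m\ge4$. Then $\bar\sigma\ge0$ and $\E\bar\sigma\le3b\,\E\|\omega_j\|_2^{-1}\le6\delta$. By Markov's inequality, $\bar\sigma=O(\delta)$ with probability at least $0.999$.
\end{proof}

\begin{proposition}\label{prop:tv}
Let $P_i$ be the law of $X\beta^{(i)}+\xi$ given $X$. Then $\E_X\,{\rm TV}(P_0,P_1)\le0.01$.
\end{proposition}
\begin{proof}
In Case I, $\delta\sum F_j\theta^{(1)}_j=-3b1_U$. So by (\ref{eq:two}) the core component of $X\beta^{(i)}$ equals $\mu$ for both $i$. In Case II it equals $\mu+3b1_U$ plus a vector in $H$. That vector is $\omega$ for $i=0$, and $\delta\sum F_j\theta_j^{(1)}$ for $i=1$.

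Define a reference law $P_*$ with independent coordinates as follows. The last $d$ coordinates are $N(0,1+N\tau^2/d)$. In Case II the coordinates in $H$ are $N(0,1+\delta^2N\tau^2/d')$. All remaining coordinates have the law that they share under $P_0$ and $P_1$. Note that in Case II the $H$ component under $P_0$ already has the reference law, and is independent of the rest.

We need one calculation. Let $G$ have $r$ rows and independent $N(0,\kappa^2/r)$ entries, where $\kappa\le1$. Let $\|\theta\|_2^2=\|\theta'\|_2^2=R$ with $\kappa^2R\le r$. Write $p_\theta$ for the density of $N(G\theta,I_r)$, and $p_*$ for that of $N(0,(1+\kappa^2R/r)I_r)$. In each coordinate, $\E_G[p_\theta p_{\theta'}]$ is a bivariate normal density evaluated on the diagonal. Its marginals are those of $p_*$, and its correlation is
\[
\varrho=\frac{\kappa^2\ip\theta{\theta'}}{r+\kappa^2R}\in[-\tfrac12,\tfrac12].
\]
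A Gaussian integral gives the factor $(1-\varrho)^{-1}$ per coordinate. Therefore
\[
\E_G\int\frac{p_\theta\,p_{\theta'}}{p_*}=(1-\varrho)^{-r}\le e^{2|\ip\theta{\theta'}|}.
\]

Apply this with $R=N\tau^2$ and $(r,\kappa)=(d,1)$. For $P_1$ in Case II, apply it also with $(r,\kappa)=(d',\delta)$. For independent copies $\theta,\theta'$ of $\theta^{(i)}$ we obtain
\[
1+\E_X\chi^2(P_i\|P_*)\le\E\, e^{4|\ip\theta{\theta'}|}.
\]
The $N$ blocks are independent. A block contributes to $\ip\theta{\theta'}$ only if both copies choose the same group in it, which has probability $1/Q$. Given that event, its contribution has exponential moment $e^{4\tau^2}$ in Case I, and at most $2e^{8\tau^4/m}$ in Case II. Both are at most $2q^{1/6}$.

Since $N/Q\le8N^2/q\le q^{-1/3}/2$, we conclude that
\[
1+\E_X\chi^2(P_i\|P_*)\le(1+2q^{1/6}/Q)^N\le\exp(q^{-1/6}).
\]
The claim follows from ${\rm TV}\le\sqrt{\chi^2}$ and the triangle inequality, because $q\ge s_0^3$ is large.
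\end{proof}

\begin{proof}{\bf of the lower bound in Theorem~\ref{thm:minimax}.}
By Markov's inequality, there is a realization of $X$ with two properties. First, ${\rm TV}(P_0,P_1)\le0.1$. Second, each $\beta^{(i)}$ satisfies the conclusions of Proposition~\ref{prop:certified} with probability at least $0.9$.

We have $\ip{g}{\beta^{(0)}}=\delta T$ and $\ip g{\beta^{(1)}}=0$. Given any estimator $\hb$, consider the test that compares $\ip g\hb$ with $\delta T/2$. Its two error probabilities sum to at least $0.9$. Discarding the uncertified vectors removes at most $0.2$. Hence, for some certified $\beta$,
\[
|\ip{g}{\hb-\beta}|\ge\delta T/2\quad\text{with probability at least }0.35 .
\]
Now $\ip gh^2\le\min(\|h\|_2^2,\gl h^2/N)$, and $T^2=b^2N^2/K\asymp s^2\psi^2/k$. This proves the bound in both losses.
\end{proof}

\begin{remark}
The design above has only $O_\delta(s(m+\ln q))$ rows, so the lower bound holds in the high dimensional regime. It does not rely on vanishingly small coefficients: every nonzero group of $\beta^{(i)}$ has norm at least $c\psi$. We have not determined the minimax rate for $q<2s^3$.
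\end{remark}

\subsection{Lower Bound along the Group Lasso Path}

For the group Lasso no decoys are needed, because the noise itself alters the signs on $U$. The failure occurs for all $\lambda$ at once.

\begin{proposition}\label{prop:path}
Let $\epsilon=10^{-3}$, $m\ge\epsilon^{-2}$ and $b=\epsilon\sqrt m$. Let $X$ equal $Z$ on the core and the identity on the other groups, and let $\beta=\beta^\circ$. Then $\beta$ is certified. With probability at least $0.9$, every solution of (\ref{eq:lasso}) for every $\lambda>0$ satisfies
\[
\gl{(\hb_\lambda-\beta)_V}>\epsilon\delta T\sqrt N .
\]
\end{proposition}
\begin{proof}
The vector $\beta$ is certified by Proposition~\ref{prop:core} and the argument given above for $\beta^{(1)}$. The problem decouples, so we work on the core.

Put $g'=1_V/\sqrt N$, and let $\xi_j'$ consist of coordinates $2,\dots,m$ of $\xi_j$. Consider the event
\begin{equation}\label{eq:event}
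|\ip\xi g|,\ |\ip\xi{g'}|\le\epsilon\delta T,\qquad \|\xi_{A_1}\|_2\le\epsilon T,\qquad
\frac1N\sum_{j\in U}\frac{2b+|\xi_{j1}|}{\|\xi'_j\|_2}\le\frac18 .
\end{equation}
Since $T=\epsilon\sqrt{Km}\,N/K$, the first three inequalities hold with probability close to one when $s_0$ is large. Each summand in the last one has mean at most $3b/\sqrt{m-3}\le4\epsilon$. Hence (\ref{eq:event}) has probability at least $0.9$.

On this event, suppose that $h=\hb_\lambda-\beta$ satisfies $\gl{h_V}\le\epsilon\delta T\sqrt N$. Let $\alpha=\ip{a_1}h$. The KKT condition says that
\[
u=Z^\top(\xi-h+\alpha\nu)/\lambda
\]
is a subgradient of $\gl\cdot$ at $\hb_\lambda$. In particular $\ip u\nu=0$, and
\begin{equation}\label{eq:kkt}
\lambda u_j=\xi_j-h_j-\alpha w_j\qquad(j\in U\cup V).
\end{equation}
We will use the elementary bound $\|u_j-\sgn(\beta)_j\|_2\le2\|h_j\|_2/\|\beta_j\|_2$, valid whenever $\beta_j\ne0$.

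\emph{The groups in $V$.} By the choice of $M$, $\|u_V-1_V\|_2\le1$. So $|\ip ug|\le1$ and $\ip u{g'}\ge\sqrt N-1$. Take inner products of (\ref{eq:kkt}) with $g$ and $g'$. Since $\ip wg=\delta$ and $|\ip w{g'}|=\sqrt{K/N}\le\delta$, we get
\[
\delta|\alpha|\le2\epsilon\delta T+\lambda,\qquad \lambda(\sqrt N-1)\le2\epsilon\delta T+\delta|\alpha| .
\]
As $N\ge16$, it follows that $\lambda\le8\epsilon\delta T/\sqrt N$ and $|\alpha|\le4\epsilon T$.

\emph{The groups in $A_1$.} On $A_1$, the vectors $\lambda u$ and $\xi-h$ differ by a multiple of $a_1$. Therefore
\[
\|h_{A_1}\|_2\le|\alpha|+\|\xi_{A_1}\|_2+\lambda\sqrt K\le13\epsilon T .
\]
The elementary bound gives $\ip u{a_1}\ge(1-26\epsilon)\sqrt K$. Since $\ip u{a_0}\le\sqrt K$ and $\ip u\nu=0$, we obtain
\begin{equation}\label{eq:contra}
\ip uw\ge-26\epsilon\sqrt K .
\end{equation}

\emph{The groups in $U$.} By (\ref{eq:kkt}), $x_j:=\beta_j+h_j+\lambda u_j$ equals $b(1-2\alpha/T)e_1+\xi_j$. Also $u_j=x_j/\max(\lambda,\|x_j\|_2)$. Thus $|u_{j1}|\le(2b+|\xi_{j1}|)/\|\xi_j'\|_2$. By (\ref{eq:event}),
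\[
\ip uw\le\delta+\sqrt K\Big(\frac14-1+\frac1{\sqrt N}\Big)\le-\frac{\sqrt K}4 .
\]
This contradicts (\ref{eq:contra}).
\end{proof}

\begin{proof}{\bf of the lower bound in Theorem~\ref{thm:lasso}.}
If $m\ge\max(\epsilon^{-2},\ln q)$, Proposition~\ref{prop:path} shows that both losses are at least $cT^2\asymp s^2m/k$ with probability at least $0.9$. Otherwise $m+\ln q\le C\psi^2$, and Theorem~\ref{thm:minimax} applies.
\end{proof}

\section{Standard $\ell_1$ Regularization}

We now take $m=k=1$ and examine two ways of avoiding the loss. One is to assume coefficients large enough for the support to be recovered. The other is to check whether the design at hand is a good one.

\subsection{Signal Strength for Sign Recovery}

Under (\ref{eq:irrep}), the guarantee of \cite{ZhaoYu} requires the nonzero coefficients to exceed the order $\sqrt{s\ln q}$. For orthogonal designs $\sqrt{\ln q}$ suffices. The minimax threshold lies strictly between the two.

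\begin{theorem}[Sign Recovery Threshold]
Let $s\ge8$ and $q\ge2s$. Let $\Theta_b(X)$ consist of the $\beta\in\Theta_{s,1}(X)$ whose nonzero entries have magnitude at least $b$.
\begin{itemize}
\item[(i)] If $b\ge Cs^{1/4}\sqrt{\ln q}$, then for every design some estimator recovers $\sgn(\beta)$ with probability at least $1-1/q$, for all $\beta\in\Theta_b(X)$.
\item[(ii)] If $b\le cs^{1/4}\sqrt{\ln q}$, then for some design every estimator fails with probability at least $1/2$, for some $\beta\in\Theta_b(X)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\beta,\beta'\in\Theta_b(X)$ have sign vectors $\sigma,\sigma'$ that differ in $d\ge1$ places. Let $z,z'$ be their certificates, and put $\Delta=X^\top(z-z')$. The product $\Delta_j(\beta_j-\beta_j')$ is zero when $\sigma_j=\sigma'_j$, and at least $(1-\eta)b$ otherwise. Hence
\[
\ip{z-z'}{X\beta-X\beta'}\ge(1-\eta)bd .
\]
On $S$, the vector $\Delta$ has at most $d$ nonzero entries, each of magnitude at most $2$. So
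\[
\ip{z-z'}{z}=\Delta_S^\top(X_S^\top X_S)^{-1}\sigma_S\le2\sqrt{ds}/\gamma .
\]
Adding the symmetric bound gives $\|z-z'\|_2^2\le4\sqrt{ds}/\gamma$.

The unit vector in the direction $z-z'$ depends only on $(\sigma,\sigma')$. By the above, it separates the possible means under $\sigma$ from those under $\sigma'$ by a margin of at least $cb\,d^{3/4}s^{-1/4}$. The midpoint test between $\sigma$ and $\sigma'$ therefore errs with probability at most $\exp(-cb^2d/\sqrt s)$.

Output a certified sign vector that wins all its pairwise tests, if there is one. At most $(2q)^d$ sign vectors are at distance $d$ from the true one, so a union bound proves (i).

(ii) Let $e_1,\dots,e_{s-1},f_0,\dots,f_{q-s+1}$ be orthonormal, and let $\delta$ be a small constant. Put
\[
u=\frac{e_1+\dots+e_{s-1}}{\sqrt{s-1}},\qquad \alpha=1+\delta\sqrt{s-1},\qquad v_l=\sqrt{1-1/\alpha}\,f_0+f_l/\sqrt\alpha .
\]
The columns are the $e_i$ and $x_l=v_l-\delta u$ for $1\le l\le q-s+1$. Let $\beta^l$ equal $b$ on the columns $e_1,\dots,e_{s-1},x_l$, and zero elsewhere.

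The singular values of these $s$ columns are $1+O(\delta)$. The certificate of $\beta^l$ is $z=\sum_ie_i+\alpha v_l$, and $\ip{x_{l'}}z=0$ for $l'\ne l$. So $\beta^l$ is certified after the normalization of Section~\ref{sec:construct}.

The means $X\beta^l$ equal a common vector plus $bf_l/\sqrt\alpha$. By Fano's inequality, $l$ cannot be identified with probability above $1/2$ when $b^2\le c\,\alpha\ln(q-s+1)$. Since $\alpha\asymp\sqrt s$, this proves (ii).
\end{proof}

\subsection{Hardness of Certifying a Better Bound}

Zhang and Zhang \cite{ZZ} ask whether a more general theory could also cover the sharper estimation bounds based on invertibility factors. The next result limits any such theory whose hypotheses can be verified efficiently, as a dual certificate can.

\begin{theorem}[Hardness of Certification]
There are absolute constants $\gamma,c,C>0$ for which the following problem is NP-hard. The input is a rational design $X$ and a set $S$ of $s$ columns, such that every vector that is positive on $S$ and zero elsewhere lies in $\Theta_{s,1}(X)$ with $\eta=1/2$. The task is to distinguish two cases:
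\begin{itemize}
\item[(a)] For every $\lambda>0$, every such $\beta$, and every noise vector with $\|\xi\|_\infty\le c\lambda$, all Lasso solutions satisfy $\|\hb_\lambda-\beta\|_2\le C\lambda\sqrt s$.
\item[(b)] For every $\lambda>0$ there is such a $\beta$ for which, whenever $\|\xi\|_\infty\le c\lambda$, all Lasso solutions satisfy $\|\hb_\lambda-\beta\|_2\ge c\lambda s$.
\end{itemize}
\end{theorem}
\begin{proof}
We use the following result \cite{BK}. For some $\epsilon_0>0$ it is NP-hard, given a cubic graph $(\mathcal V,\mathcal E)$ and a number $\kappa\in[|\mathcal E|/2,|\mathcal E|]$, to decide whether the maximum cut is at most $(1-\epsilon_0)\kappa$ or at least $(1+\epsilon_0)\kappa$.

Replace each edge by two opposite arcs. Take coordinate vectors $e_0$, $e_u$ for each vertex $u$, and $c_a,f_a$ for each arc $a$. The columns in $S$ are $e_0$, the $e_u$ and the $c_a$, so $s\asymp\kappa$. For a large integer constant $\phi$, the remaining columns are
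\[
x_a=e_u-e_v+\tfrac12c_a+\phi f_a\quad(a=(u,v)),\qquad x_*=\tfrac12e_0-\frac\phi\kappa\sum_af_a .
\]
Then $X_S^\top X_S=I$, and (\ref{eq:irrep}) holds with $\eta=1/2$. Dividing $X$ by $2\phi$ normalizes it and changes only constants, so we work without this factor. By homogeneity take $\lambda=1$, and assume $\|\xi\|_\infty\le\phi^{-3}$. The constants in $O(\cdot)$ below do not depend on $\phi$.

Let $\hb$ be a solution, with residual $r=y-X\hb$. Put
\[
\pi=\phi^2\hb_*/\kappa,\qquad \pi_a=\pi+\phi\xi_{f_a},\qquad p_a=r_u-r_v+\tfrac12r_{c_a},\qquad \soft(x)=\sgn(x)(|x|-1)_+ .
\]
We have $\phi r_{f_a}=\pi_a-\phi^2\hb_a$. The KKT condition for $x_a$ therefore gives $\phi^2\hb_a=\soft(p_a+\pi_a)$. Since there are at most $4\kappa$ arcs,
\begin{equation}\label{eq:star}
\ip{x_*}r=\frac{r_0}2+\frac1\kappa\sum_a\soft(p_a)+O(|\pi|+\phi^{-2}).
\end{equation}
For $i\in S$, the KKT condition says that $r_i$ is $\hb_i+r_i$ clipped to $[-1,1]$. If $|\pi|\le1$, then every $\hb_a$ is $O(\phi^{-2})$. Because the graph is cubic, this gives
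\begin{equation}\label{eq:clip}
\hb_i+r_i=\beta_i+O(\phi^{-2})\quad(i\in S\setminus\{0\}),\qquad \hb_0+r_0=\beta_0-\hb_*/2+O(\phi^{-2}).
\end{equation}

\emph{Small maximum cut.} First solve the Lasso with $\hb_*$ fixed at zero. The formulas above hold with $\pi=0$. By (\ref{eq:clip}), each $r_u$ lies within $O(\phi^{-2})$ of $[0,1]$. Also
\[
\pm\soft(p_a)\le\big(\pm(r_u-r_v)-\tfrac12\big)_+ .
\]
For either sign, the sum of the right side over all arcs is a convex function of $(r_u)$. Its maximum over $[0,1]^{\mathcal V}$ is attained at a vertex of the cube, and equals half the maximum cut. So (\ref{eq:star}) gives
\[
|\ip{x_*}r|\le1-\epsilon_0/2+O(\phi^{-2})<1 .
\]
This solution is therefore optimal for the full problem. All Lasso solutions have the same residual, so all have $\hb_*=0$. By (\ref{eq:clip}) they satisfy $\|\hb-\beta\|_\infty\le2$, which implies (a).

\emph{Large maximum cut.} Let $\mathcal W$ be one side of a maximum cut. Set $\beta_u=\phi^{-2}$ for vertices $u\notin\mathcal W$, and $\beta_i=\kappa+2$ on the rest of $S$. Suppose that $|\pi|\le\pi_0$, for a small constant $\pi_0$.

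By (\ref{eq:clip}), $r_u=O(\phi^{-2})$ for $u\notin\mathcal W$, and $r_i=1$ on the rest of $S$. Up to $O(\phi^{-2})$, $\soft(p_a)$ then equals $1/2$ for arcs leaving $\mathcal W$, and $0$ for all other arcs. Now (\ref{eq:star}) gives
\[
\ip{x_*}r\ge1+\epsilon_0/2-O(\pi_0+\phi^{-2})>1,
\]
contradicting the KKT condition. Hence $|\hb_*|>\pi_0\kappa/\phi^2\ge cs$, which is (b).
\end{proof}

In these instances $n<q$, so Gaussian noise satisfies the stated bound with high probability when $\lambda$ is a large multiple of $\sqrt{\ln q}$. Unless ${\rm NP}={\rm coNP}$, no sound system of polynomial-size, efficiently checkable certificates can prove an $o(\lambda s)$ error bound for all the instances whose true error is $O(\lambda\sqrt s)$.

\end{document}
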